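\documentclass[authoryear,11pt]{elsarticle}
\usepackage[top=2.6cm,bottom=2.8cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\io}{[0,1]}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{Irrevocable Concessions and their Price in Minimum Cost Consensus Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the threshold of a Minimum Cost Consensus (MCC) model is tightened over several rounds, a decision-maker may be paid to move in one direction and later to move back. This paper asks which consensus measures avoid such reversals, and by what factor the cost grows if they are forbidden. We prove that mutual consensus is, up to a monotone rescaling, the only continuous measure for which this factor is always $1$. For every other measure the worst factor is either at most $2$ or infinite, and it is infinite for the classical ones. We then obtain sharp bounds when the costs are comparable. The bound is $\sqrt r$ for MCC with the arithmetic mean and unit costs within a ratio $r$. Under equal costs, it is $4/3$ for convex, symmetric and shift-invariant measures, and $(\sqrt{1+8L}-1)/2$ for Ordered Weighted Averaging (OWA) operators whose $n$ weights are at most $L/n$.
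\end{abstract}
\end{frontmatter}

\section{Introduction}

In Group Decision Making, agreement is usually built in rounds, with a moderator asking the decision-makers (DMs) for further concessions each time. Minimum Cost Consensus (MCC) models tell the moderator which concessions achieve a given level of agreement most cheaply \citep{benarieh2007,zhang2011,labella2020}. These models treat one threshold at a time. If the group later demands closer agreement, the new optimum may send a DM back across the ground that he or she has just conceded. The earlier payment is then wasted, and the new request may be impossible to meet if the concession was binding.

\citet{mutual2025} recently proposed mutual consensus, which measures disagreement by the largest distance between two opinions. Among its properties, they observed that optimal solutions for two thresholds can be chosen with nested ranges. This raises two questions that, to our knowledge, have not been studied. Which consensus measures allow the moderator to follow optimal solutions without ever reversing a concession? For the remaining measures, how much more must be paid if reversals are forbidden? We call the worst ratio to the unrestricted optimum the \emph{price of irrevocability}.

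We answer the first question for all continuous measures that vanish exactly at unanimity, with no assumption of convexity, symmetry or shift-invariance. The price is $1$ for all costs if and only if the measure is a nondecreasing function of mutual consensus. The same measures are the only ones under which optimal solutions can be chosen so that a stricter threshold never asks less of a DM. Moreover, the worst price over all costs is at most $2$ if the measure is a monotone function of the interval spanned by the opinions, and it is infinite in every other case.

An infinite price requires very unequal costs, so we study the second question when the costs are comparable. We obtain three bounds, none of which can be improved in its class:
\begin{itemize}
\item $4/3$ for equal costs and convex, symmetric, shift-invariant feasible regions;
\item $\sqrt r$ for the classical MCC model with a weighted mean, where $r$ is the ratio between the largest and the smallest cost per unit of weight;
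\item $(\sqrt{1+8L}-1)/2$ for equal costs and an Ordered Weighted Averaging (OWA) operator whose $n$ weights are at most $L/n$.
\end{itemize}
The last two bounds are achieved by one algorithm, which does not need to know the future thresholds.

The paper is organized in the following way. Section~\ref{sec:prelim} fixes the notation and reviews related work. Section~\ref{sec:char} defines the price of irrevocability and characterizes mutual consensus. Section~\ref{sec:convex} treats convex measures. Section~\ref{sec:windows} compares MCC solutions with solutions confined to a shrinking interval, and Section~\ref{sec:alg} turns this comparison into the algorithm. Section~\ref{sec:examples} shows that the bounds are sharp, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

This section recalls the models under study and the earlier results closest to ours. Throughout, there are $n\geq3$ DMs with opinions $o\in\io^n$ and positive unit costs $c_1,\dots,c_n$. Only ratios of costs will matter, so equal costs are written $c=\one$.

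\begin{definition}[Consensus measure]
A consensus measure is a continuous map $\mu:\io^n\to[0,\infty)$ that vanishes exactly at the constant vectors. Its feasible region for a threshold $t\geq0$ is $\cR^\mu_t=\{x\in\io^n:\mu(x)\leq t\}$.
\end{definition}

\begin{definition}[MCC model, after \citealp{benarieh2007,zhang2011}]
The MCC model for the measure $\mu$ and the threshold $t$ is
\begin{equation}\tag{MCC}
V(t)=\min_{x\in\cR_t^\mu}\xi(x),\qquad\text{where }\ \xi(x)=\sum_{k=1}^nc_k|x_k-o_k|.
\end{equation}
\end{definition}

Mutual consensus is $\kappa(x)=\max x-\min x$ \citep{mutual2025}. The classical model uses $\kappa^\Phi(x)=\max_k|x_k-\Phi(x)|$ for an aggregation operator $\Phi$. We consider weighted means $\Phi_v(x)=\sum_kv_kx_k$ and OWA operators $\Psi_\omega(x)=\sum_k\omega_kx^\downarrow_k$ \citep{yager1988}, the latter giving the OWA-MCC model. Here the weights are nonnegative with sum $1$, and $x^\downarrow$ is the decreasing rearrangement of $x$. \citet{labella2020} also use weighted versions of the mean absolute deviation and of the mean pairwise distance.

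Within the MCC literature, \citet{paramcons} studied how the thresholds of different constraints interact. The closest result to ours is Proposition~4 of \citet{mutual2025}, on nested optimal ranges for $\kappa$. Outside this literature, nested solutions that are nearly optimal at every stage are the subject of incremental optimization \citep{mettu2003,lin2010}, from which we borrow the worst-case ratio. Coordinatewise monotone substitutes for an $\ell_1$ solution path appear in the monotone lasso \citep{hastie2007}. Nested convex body chasing \citep{bubeck2020} also involves shrinking regions, but it charges for reversals instead of forbidding them.

We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, and identify a scalar with a constant vector. For a set $T$ of DMs with complement $\overline T$, we put $c(T)=\sum_{k\in T}c_k$, and similarly $v(T)$. Let $I(x)=[\min x,\max x]$. Clipping $x$ to a \emph{window} $[a,b]$ gives $[x]_a^b=(x\vee a)\wedge b$. We also define
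\begin{align*}
E^+(x)&=\sum_kc_k(x_k-o_k)^+, & U(a)&=\sum_kc_k(a-o_k)^+,\\
E^-(x)&=\sum_kc_k(o_k-x_k)^+, & D(b)&=\sum_kc_k(o_k-b)^+.
\end{align*}
All four functions are convex, and
\begin{equation}\label{eq:basic}
\xi=E^++E^-,\qquad E^+(x)\geq U(\min x),\qquad E^-(x)\geq D(\max x).
\end{equation}
The cheapest vector with all coordinates in $[a,b]$ is $[o]_a^b$, whose cost is $U(a)+D(b)$.

For $u,d\geq0$, let $a(u)\geq\min o$ and $b(d)\leq\max o$ be the unique solutions of $U(a)=u$ and $D(b)=d$ in these ranges. Both are continuous, $a$ is increasing and $b$ is decreasing. We call $(u,d)$ \emph{admissible} if $a(u)\leq b(d)$. In that case
\[
y(u,d)=[o]_{a(u)}^{b(d)}
\]
belongs to $\io^n$ and costs $u+d$.

Finally, we use two classical facts \citep{marshall2011}. The first is that $\|x^\downarrow-o^\downarrow\|_1\leq\|x-o\|_1$. The second is that, for $x,y\in\R^n$ with equal sums, the following conditions are equivalent:
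\begin{enumerate}
\item[(M1)] $\sum_{k\leq j}y_k^\downarrow\leq\sum_{k\leq j}x_k^\downarrow$ for all $j$;
\item[(M2)] $\sum_k(y_k-\theta)^+\leq\sum_k(x_k-\theta)^+$ for all $\theta\in\R$;
\item[(M3)] $y$ is a convex combination of permutations of $x$.
\end{enumerate}

\section{Irrevocable concessions and a characterization of Mutual Consensus}\label{sec:char}

In this section we define the price of irrevocability and classify the consensus measures according to it. We begin with a reversal in the classical model.

\begin{example}\label{ex:reversal}
Take $\kappa^\Phi$ with the arithmetic mean, $o=(1,0.8,0,0)$ and $c=(4,1,3,3)$.
\end{example}
The threshold $\frac12$ requires $3x_1-x_2-x_3-x_4\leq2$, and the left-hand side equals $2.2$ at $o$. The second DM reduces it at the lowest cost per unit, so the unique optimum is $(1,1,0,0)$. For the threshold $0$, the unique optimum is $(0,0,0,0)$. The second DM is thus sent from $0.8$ to $1$, and then to $0$.

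\begin{definition}[Price of irrevocability]
A schedule is a sequence $t_1>\dots>t_N\geq0$, and a process for it is a sequence of vectors $x^j\in\cR^\mu_{t_j}$. The process is irrevocable if $o_k,x_k^1,\dots,x_k^N$ is monotone for every $k$. It is $\rho$-optimal if $\xi(x^j)\leq\rho V(t_j)$ for every $j$.

The price $\pi(\mu,c)\in[1,\infty]$ is the infimum of the numbers $\rho\geq1$ such that every $o$ and every schedule admit an irrevocable $\rho$-optimal process. We put $\pi(\mu)=\sup_c\pi(\mu,c)$.
\end{definition}

A process is irrevocable exactly when the payments made in the separate rounds add up to $\xi(x^N)$. By compactness, a finite infimum is attained. Excluding the threshold $0$ would not change the price, since we may let $t_N\to0$ and take a limit of processes. Note also that clipping $o$ to a shrinking sequence of windows is irrevocable, because every DM moves towards a fixed point of the last window.

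Call $\mu$ \emph{interval-monotone} if $I(x)\subseteq I(y)$ implies $\mu(x)\leq\mu(y)$. This property can be checked one DM at a time.

\begin{proposition}\label{P:interval}
Suppose that $\mu$ never increases when one coordinate is replaced by a value between the minimum and the maximum of the other coordinates. Then $\mu$ is interval-monotone.
\end{proposition}
\begin{proof}
Let $I(x)=[a,b]\subseteq I(y)$. We transform $y$ into $x$ by such replacements. Call a pair $(p,q)$ of distinct indices a frame if the current $p$-th coordinate is at most $a$ and the $q$-th is at least $b$. The vector $y$ has a frame. Given a frame, any third coordinate $l$ may be replaced by any value in $[a,b]$. Choosing $a$ makes $(l,q)$ a frame, and choosing $b$ makes $(p,l)$ a frame.

After the steps $(p,q)\to(l,q)\to(l,p)$, the frame holds exactly the values $a$ and $b$. Since $n\geq3$, further steps carry it to any ordered pair of distinct indices. We carry it to a pair where $x$ takes the values $a$ and $b$, and then replace every other coordinate by its value in $x$.
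\end{proof}

We can now characterize mutual consensus. Statement (iii) below excludes an analogue of the Alabama paradox of apportionment \citep{balinski1982}, in which more is required of the group but less of one member.

\begin{theorem}\label{T:char}
For a consensus measure $\mu$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\mu=h\circ\kappa$ for a nondecreasing function $h$.
\item[(ii)] $\pi(\mu)=1$.
\item[(iii)] For all $c$, $o$ and $t>s\geq0$, there are optimal solutions $x$ for $t$ and $y$ for $s$ such that $|x_k-o_k|\leq|y_k-o_k|$ for every $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). This is the many-round form of Proposition~4 of \citet{mutual2025}, and we prove it by monotone comparative statics \citep{topkis1978}. Every $\cR_t^\mu$ is a feasible region of $\kappa$, so we may assume $\mu=\kappa$. For $\delta\geq0$, let $a_\delta$ be the largest minimizer of $U(a)+D(a+\delta)$ on $\R$, and put $b_\delta=a_\delta+\delta$.

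Adding a nondecreasing function cannot move a largest minimizer to the right. For $\delta<\delta'$, convexity shows that $D(a+\delta')-D(a+\delta)$ is nondecreasing in $a$, so $a_{\delta'}\leq a_\delta$. Likewise, $b_\delta$ is the largest minimizer of $U(b-\delta)+D(b)$, and $U(b-\delta)-U(b-\delta')$ is nondecreasing in $b$, so $b_\delta\leq b_{\delta'}$. The windows are therefore nested, and they all contain $a_0\in I(o)$. Hence the vectors $[o]_{a_\delta}^{b_\delta}$ lie in $\io^n$, are optimal, and form an irrevocable process.

(ii)$\Rightarrow$(iii). Apply the definition to the schedule $(t,s)$.

(iii)$\Rightarrow$(i). The optimal solutions for $s=0$ are the constant vectors at the $c$-weighted medians of $o$. Thus (iii) has the following consequence.
\begin{quote}
$(*)$ If the weighted median is unique, then every threshold has an optimal solution that moves none of the DMs located at that median.
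\end{quote}

First, we show that $\mu$ is interval-monotone. Suppose that $\min o<o_i<\max o$, and let $o'$ differ from $o$ only in coordinate $i$. Fix the costs $c_k$, $k\neq i$, so that the DMs above $o_i$ and those below $o_i$ have the same total cost. Then $o_i$ is the unique weighted median for every $c_i>0$. By $(*)$, applied to the threshold $\mu(o')$, there is $x$ with
\[
x_i=o_i,\qquad \mu(x)\leq\mu(o'),\qquad \xi(x)\leq\xi(o')\leq c_i.
\]
As $c_i\to0$ we have $x\to o$, and so $\mu(o)\leq\mu(o')$. By continuity, this also holds when $o_i$ is an endpoint of the interval spanned by the other coordinates. (If that interval is a point, then $\mu(o)=0$.) Proposition~\ref{P:interval} now gives $\mu(x)=f(\min x,\max x)$, where $f$ is continuous, nonincreasing in its first argument and nondecreasing in its second.

Next, take $0\leq a<b\leq1$ and $0<e<b-a$. Let $o=(a,b,\dots,b)$, $c_1=1$ and $c_2+\dots+c_n=1+\gamma$, with $\gamma>0$ small. The unique weighted median is $b$. For $t=f(a,b-e)$ we have $V(t)\leq(1+\gamma)e$, so $(*)$ provides a feasible vector $(x_1,b,\dots,b)$ with $x_1\leq a+(1+\gamma)e$. Consequently $f(a+(1+\gamma)e,b)\leq t$, and letting $\gamma\to0$ gives
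\[
f(a+e,b)\leq f(a,b-e).
\]
The mirror argument gives the opposite inequality. Any two distinct intervals of equal positive length have the form $[a,b-e]$ and $[a+e,b]$. Thus $f(a,b)$ depends only on $b-a$, and it is nondecreasing in that difference.
\end{proof}

Every other measure therefore has a price greater than $1$. The next result shows that no price lies strictly between $2$ and $\infty$.

\begin{theorem}\label{T:gap}
If $\mu$ is interval-monotone, then $\pi(\mu)\leq2$. Otherwise, $\pi(\mu)=\infty$.
\end{theorem}
\begin{proof}
Let $\mu$ be interval-monotone. Define $B\geq0$ by $a(B)=b(B)$, and put $B_j=\min\{V(t_j),B\}$ and $x^j=y(B_j,B_j)$. The windows shrink, and $\xi(x^j)\leq2V(t_j)$. If $B_j=B$, then $x^j$ is constant and hence feasible. Otherwise, let $x$ be optimal for $t_j$. By \eqref{eq:basic}, $\min x\leq a(B_j)$ and $b(B_j)\leq\max x$. Hence $I(x^j)\subseteq I(x)$ and $\mu(x^j)\leq t_j$.

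Conversely, suppose that $\rho=\pi(\mu)$ is finite. Fix $i\neq l$ and values $o_k$ for all $k\neq i$, and let $\varphi(s)$ be the value of $\mu$ when coordinate $i$ equals $s$. We claim that $\varphi$ is nondecreasing on $[o_l,1]$. If not, there are $o_l\leq s_0<s_2$ with $\varphi(s_0)>\varphi(s_2)=:t$, and $t>0$ because $s_2\neq o_l$. Put
\[
s_1=\min\{s\geq s_0:\varphi(s)\leq t\},\qquad \eta=\frac{s_1-s_0}{1+\rho}>0,\qquad o_i=s_1-\eta>o_l.
\]
For $M\geq1$, take $c_i=1$, $c_l=M^2$, and $c_k=M$ for the other DMs. Then $V(t)\leq\eta$ and $V(0)\leq nM$. Let $(x,z)$ be an irrevocable $\rho$-optimal process for the schedule $(t,0)$, where $z$ is constant. It satisfies
\[
|x_i-o_i|\leq\rho\eta,\qquad |x_k-o_k|\leq\frac{\rho\eta}{M}\quad(k\neq i),\qquad |z-o_l|\leq\frac{\rho n}{M}.
\]
For large $M$ we have $z<o_i$, so irrevocability forces $x_i\leq o_i$. Thus $x_i\in[s_0,s_1-\eta]$. A limit point as $M\to\infty$ gives $s\in[s_0,s_1-\eta]$ with $\varphi(s)\leq t$, which contradicts the choice of $s_1$.

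Symmetrically, $\varphi$ is nonincreasing on $[0,o_l]$. So moving one DM towards another, without passing that DM, never increases $\mu$. Every replacement in Proposition~\ref{P:interval} is such a move, and hence $\mu$ is interval-monotone.
\end{proof}

\begin{corollary}\label{C:classical}
We have $\pi(\kappa^{\Psi_\omega})=1$ if $\omega_2=\dots=\omega_{n-1}=0$, and $\pi(\kappa^{\Psi_\omega})=\infty$ otherwise. The price is also infinite for $\kappa^{\Phi_v}$ with positive weights and, if $n\geq4$, for the unweighted mean absolute deviation and mean pairwise distance.
\end{corollary}
\begin{proof}
If the inner weights vanish, then $\kappa^{\Psi_\omega}=\max\{\omega_1,\omega_n\}\kappa$. For the other OWA operators and for $\Phi_v$, the aggregate $g$ fills a nondegenerate interval as $x$ ranges over the vectors with $I(x)=\io$. The measure equals $\max\{g,1-g\}$ on those vectors, so it is not a function of $I(x)$. The last two measures are proportional to $j(n-j)$ on vectors with $j$ ones and $n-j$ zeros, and this differs for $j=1$ and $j=2$.
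\end{proof}

\section{Convex consensus measures under equal costs}\label{sec:convex}

The infinite prices above come from very unequal costs. In this section we take $c=\one$ and assume that every region $\cR_t^\mu$ is convex, symmetric and shift-invariant. The last condition means that $x+e\in\cR_t^\mu$ whenever $x\in\cR_t^\mu$, $e\in\R$ and $x+e\in\io^n$. The variance and the last two measures of Corollary~\ref{C:classical} are examples.

We first reduce the problem to two variables. The argument adapts the flattest approximation of \citet{horodecki2017} and \citet{hanson2017} to perturbations that may change the sum of the opinions.

\begin{proposition}\label{P:flat}
Let $x\in\cR_t^\mu$, and let $(u,d)$ be admissible with $u\geq E^+(x)$ and $d\geq E^-(x)$. Then $y(u,d)\in\cR_t^\mu$.
\end{proposition}
\begin{proof}
The pair $(E^+(x),E^-(x))$ is also admissible. Let $[a,b]$ be its window and $y=[o]_a^b$. Then $x$ and $y$ have equal sums, and we check (M2). For $\theta\geq b$, its left-hand side is zero. For $\theta\leq a$, it equals $\sum_k(x_k-\theta)$. For $a\leq\theta\leq b$, it equals
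\[
D(\theta)-D(b)=\sum_k\big((o_k-\theta)^+-(o_k-x_k)^+\big)\leq\sum_k(x_k-\theta)^+.
\]
By (M3), $y\in\cR_t^\mu$.

The vector $y'=y(u,d)$ is a clipping of $y$, so both $y'_k$ and $y_k-y'_k$ are nondecreasing functions of $y_k$. Let $e$ be the mean of $y-y'$. When the indices are listed by decreasing $y_k$, the partial sums of $y-y'-e$ are nonnegative. By (M1) and (M3), $y'+e\in\cR_t^\mu$, and shift-invariance gives $y'\in\cR_t^\mu$.
\end{proof}

The constant $4/3$ comes from the following statement about the plane.

\begin{proposition}\label{P:plane}
Let $K_1\supseteq\dots\supseteq K_N$ be nonempty closed convex subsets of $\R_+^2$ with $K_j+\R_+^2=K_j$, and let $V_j=\min_{q\in K_j}\|q\|_1$. Then there are points $q_j\in K_j$ with $q_1\leq\dots\leq q_N$ and $\|q_j\|_1=\frac43V_j$.
\end{proposition}
\begin{proof}
Write $S_j=\frac43V_j$. We first treat two indices $i<j$. Let $p_i\in K_i$ and $p_j\in K_j$ have minimum norm. Put $\theta=1$ if $V_j\geq3V_i$, and $\theta=V_j/(3V_i)$ otherwise. The points
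\[
p=\theta p_i+(1-\theta)p_j\in K_i,\qquad p'=\theta p_i+p_j\in K_j
\]
satisfy $p\leq p'$, $\|p'\|_1\leq S_j$ and $\|p\|_1=\theta(4-3\theta)V_i\leq S_i$. Increase $p'$ until its norm is $S_j$, and then move $p$ towards $p'$ until its norm is $S_i$. We still have $p\in K_i$, $p'\in K_j$ and $p\leq p'$.

Now let $[\alpha_j,\beta_j]=\{u:(u,S_j-u)\in K_j\}$. Comparing the two coordinates of $p$ and $p'$ gives $\alpha_i\leq\beta_j$ and $\alpha_j-(S_j-S_i)\leq\beta_i$ for $i<j$. Therefore
\[
u_j=\max_{1\leq i\leq N}\big(\alpha_i-(S_i-S_j)^+\big)
\]
lies in $[\alpha_j,\beta_j]$. As in the extension formula of \citet{mcshane1934}, the right-hand side is a $1$-Lipschitz function of $S_j$, and here it is also nondecreasing. Hence both coordinates of $q_j=(u_j,S_j-u_j)$ are nondecreasing in $j$.
\end{proof}

\begin{theorem}\label{T:convex}
If the feasible regions of $\mu$ are convex, symmetric and shift-invariant, then $\pi(\mu,\one)\leq\frac43$.
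\end{theorem}
\begin{proof}
Let $K_j$ be the set of pairs $(u,d)$ such that $u\geq E^+(x)$ and $d\geq E^-(x)$ for some $x\in\cR^\mu_{t_j}$. These sets satisfy the hypotheses of Proposition~\ref{P:plane} with $V_j=V(t_j)$. Take the resulting points $q_j$, and put $q_0=(0,0)$.

While $q_j$ is admissible, set $x^j=y(q_j)$, which is feasible by Proposition~\ref{P:flat}. If $q_j$ is the first inadmissible point, the segment from $q_{j-1}$ to $q_j$ contains a pair $(u,d)$ with $a(u)=b(d)$. We use the constant vector $y(u,d)$ in round $j$ and in all later rounds. The windows shrink, and $\xi(x^j)\leq\|q_j\|_1=\frac43V(t_j)$ in every round.
\end{proof}

\section{Relationship between MCC solutions and shrinking windows}\label{sec:windows}

Theorem~\ref{T:convex} does not cover unequal costs. Nor does it cover OWA-MCC, whose regions need not be convex \citep{mutual2025}. We now develop tools that apply both to weighted means with arbitrary costs and to OWA operators with equal costs.

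Let $\cC$ be either $\R^n$ or the cone $\{x:x_{\sigma(1)}\geq\dots\geq x_{\sigma(n)}\}$ of a permutation $\sigma$, and assume $o\in\cC$. The cone contains the constants and is closed under sums, convex combinations, $\vee$ and $\wedge$. For a weighting vector $v$, we write
\[
\Phi=\Phi_v,\qquad\lambda=\max_k\frac{v_k}{c_k},\qquad \cF_t=\{x\in\cC\cap\io^n:\kappa^\Phi(x)\leq t\}.
\]
The reflection $x\mapsto1-x$, applied also to $o$ and $\cC$, preserves this setting. Each statement below therefore has a mirror version.

The first tool is a window centred at the aggregate of the clipped opinions. For $t>0$, the function
\[
\phi_t(g)=\Phi\big([o]_{g-t}^{g+t}\big)-g=\sum_kv_k[o_k-g]_{-t}^{t}
\]
is continuous and nonincreasing. It is positive for $g<\min o$ and negative for $g>\max o$. Let $g(t)\in I(o)$ be its largest zero, which is a weighted version of the location estimate of \citet{huber1964}.

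\begin{proposition}\label{P:centred}
The windows $[g(t)-t,g(t)+t]$ shrink as $t$ decreases. In particular, $g$ is $1$-Lipschitz and extends continuously to $t=0$. For every $t\geq0$, the sets $\{k:o_k>g(t)+t\}$ and $\{k:o_k<g(t)-t\}$ each have $v$-weight at most $\frac12$.
\end{proposition}
\begin{proof}
For fixed $a$ and $b$ we have
\[
\frac{\phi_t(b-t)}t=1-\sum_kv_k\min\Big\{\frac{(b-o_k)^+}t,2\Big\},\qquad
\frac{\phi_t(a+t)}t=\sum_kv_k\min\Big\{\frac{(o_k-a)^+}t,2\Big\}-1.
\]
The first expression is nondecreasing in $t$, and the second is nonincreasing. Let $0<s<t$. If $b>g(t)+t$, then $\phi_t(b-t)<0$ and hence $\phi_s(b-s)<0$. This gives $g(s)+s\leq g(t)+t$. For $a=g(t)-t$ we obtain $\phi_s(a+s)\geq0$, and so $g(s)-s\geq a$.

For $t>0$ and $T=\{k:o_k>g(t)+t\}$, we have $0=\phi_t(g(t))\geq t\,v(T)-t\,v(\overline T)$. Thus $v(T)\leq\frac12$. The set for $t=0$ coincides with the set for all small $t>0$. The lower side is analogous.
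\end{proof}

The second tool keeps the upper end of the window at a fixed level $z$, and raises opinions until the aggregate reaches the centre.

\begin{definition}
For $z\in\R$ and $t\geq0$, let $P(z,t)=\{x\in\cC:[o]_{z-2t}^z\leq x\leq z\}$. A $(z,t)$-solution is a minimizer of $\xi$ on $\{x\in P(z,t):\Phi(x)=z-t\}$.
\end{definition}

The set $P(z,t)$ is compact, convex and closed under $\vee$ and $\wedge$. On it we have $\xi(x)=D(z)+E^+(x)$, which differs from $\langle c,x\rangle$ by a constant. A $(z,t)$-solution exists if and only if $\Phi([o]_{z-2t}^z)\leq z-t$. When equality holds, $[o]_{z-2t}^z$ is itself a solution. These solutions can always be continued without reversals.

\begin{proposition}\label{P:nested}
If $p$ is a $(z,t)$-solution and $0\leq s<t$, then some $(z,s)$-solution is coordinatewise at least $p$.
\end{proposition}
\begin{proof}
Put $a=z-2s$ and $p'=p\vee a\in P(z,s)$. Since $0\leq z-p_k\leq2t$,
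\[
z-\Phi(p')=\sum_kv_k\min\{z-p_k,2s\}\geq\frac st\sum_kv_k(z-p_k)=s.
\]
Hence a $(z,s)$-solution $u$ exists, and $\Phi(u\wedge p')\leq\Phi(p')\leq\Phi(u)$. Choose $\tau\in\io$ such that $y=(1-\tau)(u\wedge p')+\tau u$ satisfies $\Phi(y)=\Phi(p')$. Note that $y\in P(z,s)$.

Consider $\tilde y=y+p-p'=y+(p\wedge a)-a$. This vector belongs to $\cC$ and is at most $z$. If $p_k\geq a$, then $\tilde y_k=y_k$, and otherwise $\tilde y_k\geq p_k$. Thus $\tilde y\in P(z,t)$. Since $\Phi(\tilde y)=\Phi(p)$, the optimality of $p$ gives $\langle c,\tilde y\rangle\geq\langle c,p\rangle$, that is, $\langle c,y\rangle\geq\langle c,p'\rangle$.

Finally, the vector
\[
u'=u+p'-y=(1-\tau)(u\vee p')+\tau p'
\]
lies in $P(z,s)$ and satisfies $\Phi(u')=\Phi(u)$ and $\langle c,u'\rangle\leq\langle c,u\rangle$. It is therefore a $(z,s)$-solution, and $u'\geq p'\geq p$.
\end{proof}

Next we bound the loss caused by placing the window too low or too high.

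\begin{proposition}\label{P:compare}
Let $p$ be a $(z,t)$-solution and $\rho\geq1$, and put $T=\{k:o_k>z\}$ and $S=\{k:o_k\geq z\}$. Let $x\in\cF_t$ and $b=\Phi(x)+t$. Then $\xi(p)\leq\rho\,\xi(x)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $b\geq z$ and $\lambda c(T)\leq\rho\,v(\overline T)$;
\item[(b)] $b\leq z$ and $c(\overline S)\leq\rho\,c(S)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $b-2t\leq x\leq b$, so $\xi(x)\geq D(b)+E^+(x)$ by \eqref{eq:basic}. We also claim that every $u\in P(z,t)$ with $\Phi(u)\geq z-t$ satisfies
\begin{equation}\label{eq:slack}
E^+(p)\leq E^+(u)-\frac{\Phi(u)-(z-t)}{\lambda}.
\end{equation}
Indeed, the segment from $[o]_{z-2t}^z$ to $u$ contains a point $u'\leq u$ with $\Phi(u')=z-t$. Then $E^+(p)\leq E^+(u')$, and $E^+(u)-E^+(u')=\langle c,u-u'\rangle\geq\Phi(u-u')/\lambda$.

(a) Take $u=(x\vee o)\wedge z\in P(z,t)$. Since $u\geq x\wedge z\geq x-(b-z)$, we have $\Phi(u)\geq z-t$. Put $F=\sum_{k\notin T}c_k(x_k-z)^+$. Then $E^+(u)\leq E^+(x)-F$, and
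\[
\Phi(u)\geq\Phi(x)-\sum_kv_k(x_k-z)^+\geq b-t-v(T)(b-z)-\lambda F.
\]
Substituting in \eqref{eq:slack} gives $E^+(x)-E^+(p)\geq v(\overline T)(b-z)/\lambda$. Consequently,
\[
D(z)-D(b)\leq c(T)(b-z)\leq\rho\big(E^+(x)-E^+(p)\big).
\]
It follows that $\xi(p)=D(z)+E^+(p)\leq D(b)+\rho E^+(x)\leq\rho\,\xi(x)$.

(b) The shifted vector $x'=x+(z-b)$ has its coordinates in $[z-2t,z]$, and $\Phi(x')=z-t$. Take $u=(x'\vee o)\wedge z\in P(z,t)$, so that $u\geq x'$. Only DMs outside $S$ contribute to $E^+(u)$, and $D(b)-D(z)\geq c(S)(z-b)$. By \eqref{eq:slack},
\[
E^+(p)\leq E^+(u)\leq E^+(x)+c(\overline S)(z-b)\leq E^+(x)+\rho\big(D(b)-D(z)\big).
\]
Hence $\xi(p)\leq E^+(x)+\rho D(b)\leq\rho\,\xi(x)$.
\end{proof}

Case (a) says that a low window is acceptable while the DMs above it are cheap to move. Case (b) says that a high window is acceptable once the DMs at its upper end are expensive.

\section{An irrevocable algorithm for MCC and OWA-MCC}\label{sec:alg}

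We keep the setting of Section~\ref{sec:windows} and fix $\rho\geq1$. The algorithm follows the centred windows until one end reaches an expensive group of DMs, and it holds that end fixed from then on.

Call a set $T$ \emph{light} if $\rho\,c(T)<c(\overline T)$. Subsets of light sets are light. Let $z^+$ be the largest opinion for which $\{k:o_k\geq z^+\}$ is not light, and let $z^-$ be the smallest opinion for which $\{k:o_k\leq z^-\}$ is not light. Then $\{k:o_k>z^+\}$ and $\{k:o_k<z^-\}$ are light. Define
\[
t_0=\min\{t\geq0: g(t)-t\leq z^-\text{ and }g(t)+t\geq z^+\}.
\]
If $t_0>0$, one of the two inequalities is an equality at $t_0$. Algorithm~\ref{alg} is written for the case $g(t_0)+t_0=z^+$, and its mirror version is used in the other case. If $t_0=0$, its second branch is never reached.

\begin{algorithm}[ht]
\caption{Irrevocable process for a linear aggregation on $\cC$}\label{alg}
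\begin{algorithmic}[1]
\Procedure{IrrevocableMCC}{$c,o,v,\cC,\rho$}
\State Compute $z^-$, $z^+$ and $t_0$
\State $p\gets[o]_{g(t_0)-t_0}^{g(t_0)+t_0}$
\For{each new threshold $t$, in decreasing order}
\If{$t\geq t_0$}
\State \textbf{output} $[o]_{g(t)-t}^{g(t)+t}$
\Else
\State $p\gets$ a minimizer of $\langle c,x\rangle$ on $\{x\in P(z^+,t):\Phi(x)=z^+-t,\ x\geq p\}$
\State \textbf{output} $p$
\EndIf
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

Each round solves either a piecewise linear equation in one variable or a linear program, and no round uses the later thresholds.

\begin{theorem}\label{T:alg}
Suppose that
\begin{equation}\label{eq:H}\tag{H}
\lambda c(T)\leq\rho\,v(\overline T)\quad\text{for every light set $T$ with }v(T)\leq\tfrac12.
\end{equation}
Then, for every schedule, Algorithm~\ref{alg} outputs an irrevocable sequence $x^j\in\cF_{t_j}$ with $\xi(x^j)\leq\rho\min_{x\in\cF_{t_j}}\xi(x)$.
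\end{theorem}
\begin{proof}
Let $t\geq t_0$. The output belongs to $\cF_t$ and is a $(z,t)$-solution for $z=g(t)+t\geq z^+$. The set $T=\{k:o_k>z\}$ is light, and $v(T)\leq\frac12$ by Proposition~\ref{P:centred}. By \eqref{eq:H} and Proposition~\ref{P:compare}(a), the output costs at most $\rho\,\xi(x)$ for every $x\in\cF_t$ with $\Phi(x)\geq g(t)$. The mirror argument covers $\Phi(x)\leq g(t)$.

Now let $t<t_0$ and $z=z^+=g(t_0)+t_0$. The initial vector $p$ is a $(z,t_0)$-solution. By Proposition~\ref{P:nested} and induction, the output for $t$ is a $(z,t)$-solution. It lies between $o\wedge z$ and $z$, so it belongs to $\io^n$ and hence to $\cF_t$. The set $T=\{k:o_k>z\}$ is the same as at $t_0$, so $\lambda c(T)\leq\rho\,v(\overline T)$. The set $S=\{k:o_k\geq z\}$ is not light. Thus one of the two cases of Proposition~\ref{P:compare} applies to every $x\in\cF_t$.

It remains to check irrevocability. Down to $t_0$, the outputs are clippings to shrinking windows, which settles the case $t_0=0$. If $t_0>0$, all these windows contain $z$. A DM with $o_k>z$ only moves down, reaches $z$ at $t_0$, and stays there. A DM with $o_k\leq z$ only moves up, both before and after $t_0$.
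\end{proof}

The bounds for the two classical models follow by choosing $\rho$ so that \eqref{eq:H} holds.

\begin{theorem}\label{T:mean}
Let $v$ have positive entries, and put $r=\max_k(c_k/v_k)/\min_k(c_k/v_k)$. Then
\[
\pi(\kappa^{\Phi_v},c)\leq\sqrt r.
\]
\end{theorem}
\begin{proof}
Take $\cC=\R^n$ and $\rho=\sqrt r$. We have $\lambda c_k\leq rv_k$ for all $k$. Hence every light set satisfies $\lambda c(T)<\lambda c(\overline T)/\rho\leq\rho\,v(\overline T)$, and Theorem~\ref{T:alg} applies.
\end{proof}

\begin{theorem}\label{T:owa}
If $\omega_k\leq L/n$ for all $k$, then
\[
\pi(\kappa^{\Psi_\omega},\one)\leq\frac{\sqrt{1+8L}-1}{2}.
\]
\end{theorem}
\begin{proof}
Relabel the DMs so that $o=o^\downarrow$. Let $\cC$ be the cone of nonincreasing vectors and $v=\omega$, so that $\Psi_\omega=\Phi_v$ on $\cC$. Replacing $x$ by $x^\downarrow$ preserves feasibility and does not increase the cost. Hence $V(t)=\min_{\cF_t}\xi$, which is the linearization of \citet{zhang2011} and \citet[Theorem~4]{mutual2025}.

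Let $\rho$ be the stated bound. Then $\rho(1+\rho)=2L$, and $\rho\geq1$ because $L\geq1$. A light set has $|T|<n/(1+\rho)$. If also $v(T)\leq\frac12$, then
\[
\lambda|T|<\frac{L}{1+\rho}=\frac\rho2\leq\rho\,v(\overline T).
\]
Theorem~\ref{T:alg} completes the proof.
\end{proof}

In particular, irrevocability is free for a weighted mean when the costs are proportional to the weights. For OWA weights $\omega_k=Q(k/n)-Q((k-1)/n)$ generated by a quantifier $Q$ \citep{yager1996}, one may take for $L$ a Lipschitz constant of $Q$. The usual quantifier ``most'', which rises linearly from $0$ to $1$ on $[0.3,0.8]$, therefore has a price below $1.57$ under equal costs, whatever the size of the group.

\section{Examples and sharpness of the bounds}\label{sec:examples}

This section shows that the constants of Theorems~\ref{T:gap}, \ref{T:convex}, \ref{T:mean} and \ref{T:owa} cannot be lowered. The lower bounds hold even when the whole schedule is known in advance. The first example follows the classical rent-or-buy argument.

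\begin{example}
Let $n=3$, $N\geq2$, $c=\one$, $o=(0,\frac12,1)$ and
\[
\mu(x)=\min\Big\{\max\big\{1-\min x,\tfrac34\big\},\ \kappa(x)\big(\tfrac12+8N(\max x-\tfrac34)^+\big)\Big\}.
\]
The schedule is $t_j=1-\frac j{4N}$ for $j\leq N$, followed by $t_{N+1}=\frac12$.
\end{example}
This measure is interval-monotone. Raising $o_1$ to $\frac j{4N}$ for $j\leq N$, or lowering $o_3$ to $\frac34$, shows that $V(t_j)\leq\min\{\frac j{4N},\frac14\}$ in every round. Consider an irrevocable $\rho$-optimal process with $\rho\leq2$. Its costs are at most $\frac12$, so $\kappa(x^j)\geq\frac12$ throughout.

Let $j$ be the first round in which the second term of $\mu$ is at most $t_j$. Such a round exists because $t_{N+1}<\frac34$, and in it $x^j_3\leq\frac34+\frac1{4N}$. The previous round and irrevocability give $x_1^j\geq\frac{j-1}{4N}$. Hence
\[
\rho\geq\frac{j+N-2}{j}\geq2-\frac3{N+1},
\]
and the constant $2$ in Theorem~\ref{T:gap} is sharp.

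\begin{example}
Let $\bar x$ be the arithmetic mean, $A(x)=\max x-\bar x$ and $B(x)=\bar x-\min x$. Take $\mu=\max\{A,\ n(A+2B-1)\}$, $c=\one$, $o=(1,\frac12,\dots,\frac12,0)$ and the schedule $(\frac12,\frac1{2n})$.
\end{example}
This measure is convex, symmetric and shift-invariant. Raising $o_n$ to $\frac14$ gives $V(\frac12)\leq\frac14$, and lowering $o_1$ to $\frac12$ gives $V(\frac1{2n})\leq\frac12$. Let $(x,y)$ be an irrevocable $\rho$-optimal process with $\rho\leq2$. Then $\bar x\geq\frac12-\frac1{2n}$ and $\bar y\leq\frac12+\frac1n$.

Write $u=x_n$ and $d=1-x_1$. Feasibility requires $x_1+\bar x-2x_n\leq1+\frac1{2n}$ and $y_1\leq\bar y+\frac1{2n}$, and irrevocability requires $y_n\geq u$. Therefore
\[
d+2u\geq\frac12-\frac1n,\qquad u+d\leq\frac\rho4,\qquad u+\frac12-\frac3{2n}\leq\frac\rho2.
\]
Adding the last two inequalities and using the first gives $\rho\geq\frac43-\frac{10}{3n}$. So the constant of Theorem~\ref{T:convex} is sharp as $n\to\infty$.

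The remaining lower bounds come from one family, which extends Example~\ref{ex:reversal}.

\begin{proposition}\label{P:lower}
Let $n=m+1+\ell$ with $m,\ell\geq1$, and let $0<\nu\leq\frac12$. Give the first $m$ positions equal weights with total $\frac12-\nu$ and equal costs with total $C_1$. Give position $m+1$ weight $\nu$ and cost $1$. Give the last $\ell$ positions equal weights with total $\frac12$ and equal costs with total $C_0$. Let $\Phi$ be the weighted mean with these weights or, if $c=\one$, the OWA operator with these weights. Then
\begin{equation}\label{eq:lower}
\pi(\kappa^\Phi,c)\geq\min\Big\{\frac{2\nu C_1}{1+2\nu},\ 2\nu C_0,\ \frac{C_0}{C_1+1}\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
Let $0<\eta<1$, and let $o$ consist of $m$ ones, the value $1-\eta$, and $\ell$ zeros. Raising $o_{m+1}$ to $1$ gives $V(\frac12)\leq\eta$. Moving everyone to $0$ gives $V(0)\leq C_1+1$. Let $(x,z)$ be an irrevocable $\rho$-optimal process for the schedule $(\frac12,0)$, where $z$ is constant. If $z\geq1-\eta$, then $\rho\geq(1-\eta)C_0/(C_1+1)$.

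Otherwise, irrevocability gives $x_k\leq1-\eta$ for all $k>m$. In the OWA case we replace $x$ by $x^\downarrow$, which preserves this property and feasibility and does not increase the cost. Let $1-d$ be the mean of the first $m$ coordinates of $x$, and let $u$ be the mean of the last $\ell$. Then
\[
\tfrac12\geq1-d-\Phi(x)\geq(\tfrac12+\nu)(1-d)-\nu(1-\eta)-\tfrac u2,
\]
so $(1+2\nu)d+u\geq2\nu\eta$. It follows that
\[
\rho\eta\geq\xi(x)\geq C_1d+C_0u\geq2\nu\eta\min\Big\{\frac{C_1}{1+2\nu},C_0\Big\}.
\]
Letting $\eta\to0$ proves \eqref{eq:lower}.
\end{proof}

\begin{theorem}\label{T:sharp}
Let $r,L\geq1$.
\begin{enumerate}
\item For the arithmetic mean $\Phi$, the supremum of $\pi(\kappa^\Phi,c)$ over all $n$ and all costs with $\max c\leq r\min c$ is $\sqrt r$.
\item The supremum of $\pi(\kappa^{\Psi_\omega},\one)$ over all $n$ and all weights with $\max\omega\leq L/n$ is $(\sqrt{1+8L}-1)/2$.
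\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{T:mean} and \ref{T:owa}. For the lower bounds, we apply Proposition~\ref{P:lower} and let $n\to\infty$ through even values.

For the first statement, take $\ell=n/2$, $m=\ell-1$, $\nu=1/n$, $C_1=m\sqrt r$ and $C_0=\ell r$. All the weights equal $1/n$, and the three terms of \eqref{eq:lower} tend to $\sqrt r$, $r$ and $\sqrt r$.

For the second, let $\rho\geq1$ satisfy $\rho(1+\rho)=2L$. Take $c=\one$, $\nu=L/n$ and $m+1=\lceil n/(1+\rho)\rceil\leq n/2$. The first $m$ weights are at most $\nu$ because $(m+1)\nu\geq\rho/2\geq\frac12$. The last $\ell$ weights are at most $1/n\leq\nu$ because $\ell\geq n/2$. With $C_1=m$ and $C_0=\ell$, the three terms of \eqref{eq:lower} tend to $\rho$, $\rho^2$ and $\rho$.
\end{proof}

If the weights are unrestricted, equal costs no longer keep the price of OWA-MCC bounded. This also shows that convexity cannot be dropped from Theorem~\ref{T:convex}.

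\begin{corollary}\label{C:sqrt}
For every $n\geq3$, we have $\sqrt{n/2}-1\leq\sup_\omega\pi(\kappa^{\Psi_\omega},\one)\leq\sqrt{2n}$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{T:owa} with $L=n$. For the lower bound, take $c=\one$, $\nu=\frac12$ and $m+1=\lfloor\sqrt{2n}\rfloor$ in Proposition~\ref{P:lower}. The minimum in \eqref{eq:lower} is then $\min\{\frac m2,\frac n{m+1}-1\}\geq\sqrt{n/2}-1$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that the absence of reversals characterizes mutual consensus. Up to a monotone rescaling, it is the only consensus measure under which a moderator can always tighten the threshold at minimum cost without undoing an earlier concession. If the costs are unrestricted, the price of irrevocability is at most $2$ for interval-monotone measures and infinite for all others.

When the costs are comparable, the classical models can still be run without reversals at a controlled price. The sharp bounds are $\sqrt r$ for weighted means and, under equal costs, $4/3$ for convex, symmetric and shift-invariant measures and $(\sqrt{1+8L}-1)/2$ for OWA operators. These are worst cases over each class, and a particular measure may have a lower price.

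Some questions remain open. Corollary~\ref{C:sqrt} determines the worst OWA price for a given group size only up to a factor of about $2$, and we do not know the sharp bound for OWA operators with unequal costs. It would also be useful to know which of these results extend to multidimensional opinions.

\begin{thebibliography}{99}

\bibitem[Balinski and Young(1982)]{balinski1982}
Balinski, M.L., Young, H.P., 1982. Fair Representation: Meeting the Ideal of One Man, One Vote. Yale University Press.

\bibitem[Ben-Arieh and Easton(2007)]{benarieh2007}
Ben-Arieh, D., Easton, T., 2007. Multi-criteria group consensus under linear cost opinion elasticity. Decision Support Systems 43, 713--721.

\bibitem[Bubeck et~al.(2020)]{bubeck2020}
Bubeck, S., Klartag, B., Lee, Y.T., Li, Y., Sellke, M., 2020. Chasing nested convex bodies nearly optimally. In: Proceedings of the ACM-SIAM Symposium on Discrete Algorithms.

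\bibitem[Garc\'ia-Zamora et~al.(2025)]{mutual2025}
Garc\'ia-Zamora, D., Dutta, B., Mart\'inez, L., 2025. Mutual consensus and its application in minimum cost consensus models. arXiv:2511.01614.

\bibitem[Garc\'ia-Zamora et~al.(2023)]{paramcons}
Garc\'ia-Zamora, D., Dutta, B., Massanet, S., Riera, J.V., Mart\'inez, L., 2023. Relationship between the distance consensus and the consensus degree in comprehensive minimum cost consensus models: A polytope-based analysis. European Journal of Operational Research 306, 764--776.

\bibitem[Hanson and Datta(2017)]{hanson2017}
Hanson, E.P., Datta, N., 2017. Maximum and minimum entropy states yielding local continuity bounds. arXiv:1706.02212.

\bibitem[Hastie et~al.(2007)]{hastie2007}
Hastie, T., Taylor, J., Tibshirani, R., Walther, G., 2007. Forward stagewise regression and the monotone lasso. Electronic Journal of Statistics 1, 1--29.

\bibitem[Horodecki et~al.(2017)]{horodecki2017}
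Horodecki, M., Oppenheim, J., Sparaciari, C., 2017. Approximate majorization. arXiv:1706.05264.

\bibitem[Huber(1964)]{huber1964}
Huber, P.J., 1964. Robust estimation of a location parameter. Annals of Mathematical Statistics 35, 73--101.

\bibitem[Labella et~al.(2020)]{labella2020}
Labella, \'A., Liu, H., Rodr\'iguez, R.M., Mart\'inez, L., 2020. A cost consensus metric for consensus reaching processes based on a comprehensive minimum cost model. European Journal of Operational Research 281, 316--331.

\bibitem[Lin et~al.(2010)]{lin2010}
Lin, G., Nagarajan, C., Rajaraman, R., Williamson, D.P., 2010. A general approach for incremental approximation and hierarchical clustering. SIAM Journal on Computing 39, 3633--3669.

\bibitem[Marshall et~al.(2011)]{marshall2011}
Marshall, A.W., Olkin, I., Arnold, B.C., 2011. Inequalities: Theory of Majorization and Its Applications, 2nd ed. Springer.

\bibitem[McShane(1934)]{mcshane1934}
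McShane, E.J., 1934. Extension of range of functions. Bulletin of the American Mathematical Society 40, 837--842.

\bibitem[Mettu and Plaxton(2003)]{mettu2003}
Mettu, R.R., Plaxton, C.G., 2003. The online median problem. SIAM Journal on Computing 32, 816--832.

\bibitem[Topkis(1978)]{topkis1978}
Topkis, D.M., 1978. Minimizing a submodular function on a lattice. Operations Research 26, 305--321.

\bibitem[Yager(1988)]{yager1988}
Yager, R.R., 1988. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. IEEE Transactions on Systems, Man, and Cybernetics 18, 183--190.

\bibitem[Yager(1996)]{yager1996}
Yager, R.R., 1996. Quantifier guided aggregation using OWA operators. International Journal of Intelligent Systems 11, 49--73.

\bibitem[Zhang et~al.(2011)]{zhang2011}
Zhang, G., Dong, Y., Xu, Y., Li, H., 2011. Minimum-cost consensus models under aggregation operators. IEEE Transactions on Systems, Man, and Cybernetics, Part A 41, 1253--1261.

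\end{thebibliography}
\end{document}
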